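# Choosing Noise Budgets and Recovery Together for Private Datacubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to release marginals privately is to answer a set of strategy queries with Laplace noise and recover the marginals from the noisy answers. Cormode, Procopiuc, Srivastava and Yaroslavtsev computed the best noise budgets for a fixed recovery, and the best recovery for fixed budgets. We ask how well the two can be chosen together. The joint problem is not convex, and alternating between the two optimal steps can lose an unbounded factor.

For strategies made of marginals, we find the exact approximation threshold. It is a constant $\rho$, defined by a variational problem over Poisson processes, with $10.72<\rho<11.24$. For every $\delta>0$, total variance can be minimized within a factor $\rho+\delta$ in deterministic polynomial time, while a factor $\rho-\delta$ is NP-hard. The algorithm also handles Fourier, wavelet and hierarchical strategies, and it can select among all marginals of the data cube. For the maximum variance over $\ell$ released marginals the threshold is $\Theta(\log\ell)$, which improves the known $O(\log^2\ell)$ guarantee.

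## 1 Introduction

Many differentially private mechanisms for linear queries $Q$ have three parts: a strategy $S$ that is measured with noise, a division of the privacy budget $\varepsilon$ among the measurements, and a recovery matrix $R$ with $Q=RS$. Cormode et al. [4] fix two of these parts and optimize the third. They arrange the rows of $S$ into groups, such as the cells of one marginal. Given $R$, their Step 2 finds the group budgets in closed form. Given the budgets, their Step 3 finds $R$ by least squares.

In this paper we fix only $S$. Each step is optimal on its own, but how close can we get to the best *pair* of budgets and recovery?

**Example.** Let $Q$ be the 1-way marginals on four binary attributes, and let $S$ be the six 2-way marginals. Equal budgets with least squares recovery give total variance $288/\varepsilon^2$. By symmetry Step 2 then returns equal budgets again, so neither step makes progress. Yet spending $\varepsilon/2$ on each of two disjoint marginals gives $96/\varepsilon^2$. With an even number $d$ of attributes, the ratio is $d-1$ (see Section 4.1). ∎

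The difficulty is that Laplace noise rewards concentration: doubling a budget quadruples the precision it buys. Small budgets are therefore nearly useless, and local minima abound.

**Optimizing the measurements.** The matrix mechanism [11] searches over all strategies. With Gaussian noise this is a convex problem, and for marginals it has been solved exactly [10, 14]. Less is known for Laplace noise. The routine $\mathsf{OPT}_{\mathsf M}$ of HDMM [12] addresses our joint problem when $S$ contains all marginals. It uses local numerical optimization, and we know of no approximation guarantee for it.

The closest guarantee is due to Ding et al. [5]. They select marginals, give them equal budgets, and compute each of the $\ell$ requested marginals from one selected marginal. Their maximum variance is within $(\ln\ell+1)^2$ of the best solution of that form.

Our methods come from covering problems. If all measurements are equally informative and each quantity is estimated from just one of them, our problem becomes set cover with cube-root costs. The greedy bound of Cardinal and Dumeunier [2] then gives a factor $3^3=27$ in variance. Least squares pools all measurements, which is closer to the concave coverage problems of Barman, Fawzi and Fermé [1]. From [1] we take the idea that Poisson coverage governs both rounding and hardness, along with a reduction in the style of Feige [7]. Here each set is also bought at a real-valued strength, and the threshold depends on the best mixture of strengths across all scales.

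**Our Contributions.** For a measure $\nu$ on $(0,\infty)$, put
$$
B(\nu)=\int s\,d\nu(s),\qquad
\Phi_\nu(\lambda)=\int(1-e^{-\lambda s^2})\,d\nu(s),\qquad
W(\nu)=\int_0^\infty e^{-\Phi_\nu(\lambda)}\,d\lambda,
$$
and define
$$
\rho=\inf\{B(\nu)^2\,W(\nu):\ 0<B(\nu)<\infty\}. \tag{1}
$$
If one count is measured with budgets drawn from a Poisson process of intensity $\nu$, then $B$ is the expected total budget and $2W$ is the expected variance of the pooled estimate.

- We give a deterministic $(\rho+\delta)$-approximation for any weighted sum of variances (Theorem 3.5). It applies to the search space of $\mathsf{OPT}_{\mathsf M}$, in time $d^{O(k)}$ for workloads of $k$-way marginals (Corollary 4.1).
- We show that a factor $\rho-\delta$ is NP-hard when $S$ is a given list of marginals, even if $Q$ consists of binary 1-way marginals (Theorem 4.2).
- For maximum variance we give an $O(\log\ell)$-approximation (Theorem 3.6), against a benchmark at least as strong as that of [5]. For a given list of marginals this order is optimal (Theorem 4.3).

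Throughout, the benchmark has one budget per group and a linear unbiased recovery.

**Organization.** Section 2 states the problem. Section 3 gives the algorithms. Section 4 applies them to marginals and proves the matching lower bounds, and Section 5 concludes. The numerical bounds on $\rho$ are proved in Appendix A.

## 2 Definitions

The database is a vector of counts $x\in\mathbb R^N$, and neighboring databases differ by adding or removing one record. The strategy has row groups $S_1,\dots,S_g$, scaled so that every column of each $S_i$ has $L^1$ norm one.

Given budgets $\eta\in\mathbb R_{\ge0}^g$, we release $S_ix$ with independent Laplace noise of variance $2/\eta_i^2$ in each entry, omitting groups with $\eta_i=0$. This is $|\eta|$-differentially private, where $|\eta|=\sum_i\eta_i$. If $z$ denotes the noisy answers, the output is $y=Rz$. We minimize $a^T\operatorname{Var}(y)$ for given weights $a\ge0$.

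**Definition 2.1.** A strategy is *commuting* if the matrices $S_i^TS_i$ commute.

Collections of marginals are commuting (Section 4.1). So are Fourier coefficients and the levels of the Haar wavelet, where the groups have orthogonal row spaces. So are the levels of a complete tree, where the $S_i^TS_i$ are multiples of nested projections.

For a commuting strategy, write $S_i^TS_i=\sum_jc_{ij}P_j$, where the $P_j$ project onto the common eigenspaces and $c_{ij}\ge0$. By the Gauss–Markov theorem, least squares minimizes all output variances simultaneously, and its covariance is $2Q(\sum_i\eta_i^2S_i^TS_i)^+Q^T$. The optimal recovery therefore has weighted variance
$$
V(\eta)=\sum_j\frac{w_j}{p_j(\eta)},\qquad
p_j(\eta)=\sum_ic_{ij}\eta_i^2,\qquad
w_j=2\sum_r a_r\|Q_{r\cdot}P_j\|_2^2. \tag{2}
$$
We drop indices with $w_j=0$. Then $V(\eta)=\infty$ exactly when no unbiased recovery exists. We call $p_j$ the *precision* of eigenspace $j$.

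**Definition 2.2 (Joint budgeting).** Given rational $w_j$ and $c_{ij}$, minimize $\operatorname{Err}(\eta)=|\eta|^2V(\eta)$ over $\eta\ge 0$, $\eta\neq0$. The minimum is denoted by OPT.

The objective is scale invariant. Rescaling $\eta$ to total budget $\varepsilon$ gives variance $\operatorname{Err}(\eta)/\varepsilon^2$.

In the *maximum variance* version there are $\ell\ge2$ weight vectors $w^{(1)},\dots,w^{(\ell)}$, and $V$ is replaced by $\max_m\sum_jw^{(m)}_j/p_j$.

Our lower bounds use the following two results.

**Theorem 2.3 ([1, Proposition 3.2]).** Fix an integer $h\ge2$ and $\delta_0>0$. For suitable constant-size alphabets $\Sigma,\Sigma'$, the following is NP-hard. Given a regular $h$-uniform hypergraph $(U,E)$ and maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e$, distinguish between:

- *Yes:* some labeling $\sigma:U\to\Sigma$ makes the $h$ values $\pi_{e,v}(\sigma(v))$ equal on every edge $e$.
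- *No:* under every labeling, at most a $\delta_0$ fraction of edges have two of these values equal.

**Theorem 2.4 ([6, Corollary 1.4]).** For bipartite label cover instances of size $n$, with alphabet size at most $n$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-3}$.

In Theorem 2.4 we allow positive integer edge weights and partial maps $\pi_{e,v}:\Sigma\to\Sigma$. An edge is satisfied when its two projected labels are defined and equal. The value is the largest satisfiable fraction of the weight.

## 3 Our Framework

We first solve a linear program in which each group may be bought fractionally at several budget levels. We then replace each fractional purchase by a random collection of measurements, with relative strengths drawn from $\nu$.

In this section $0<\delta\le1/4$ is a rational constant. We assume $\mathrm{OPT}<\infty$, and we rescale each $w_j$ and column $c_{\cdot j}$ so that $\sum_ic_{ij}=1$.

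### 3.1 Fractional Budgets (Step A)

Let $T$ be the set of powers of $1+\delta$ in $[\delta/g,1]$. The variable $y_{it}$ is the extent to which group $i$ has budget $t$. The variable $z_{jt}$ is the extent to which eigenspace $j$ has precision $t^2$. All sums over $t$ range over $T$, and all variables are non-negative.
$$
\begin{aligned}
\text{Minimize: }\ &\textstyle\sum_jw_jH_j,\quad\text{where }H_j=\sum_tz_{jt}/t^2\\
\text{Subject to: }\ &\textstyle\sum_{i,t}y_{it}\,t\le(1+\delta)^2,\qquad \sum_tz_{jt}=1\quad\text{for all }j,\\
&\textstyle\sum_{i,t}y_{it}\min(c_{ij}t^2,\tau^2)\ \ge\ \sum_tz_{jt}\min(t^2,\tau^2)\quad\text{for all }j\text{ and }\tau\in T.
\end{aligned}\tag{3}
$$
The truncation stops a tiny fraction of a very precise measurement from counting as a whole measurement of moderate precision. Knapsack cover inequalities [3] use truncation for a similar purpose. Let LP be the optimal value of (3).

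**Lemma 3.1.** $\mathrm{LP}\le(1+\delta)^2\,\mathrm{OPT}$.

*Proof.* Take an optimal $\eta$ with $|\eta|=1$, and round each $\eta_i$ up to $t_i\in T$. Then $t_i\le(1+\delta)\max(\eta_i,\delta/g)$, so $\sum_it_i\le(1+\delta)^2$.

The new precision $\bar p_j=\sum_ic_{ij}t_i^2$ lies in $[(\min T)^2,1]$. Round $\sqrt{\bar p_j}$ down to $t'_j\in T$. Set $y_{it_i}=z_{jt'_j}=1$ and all other variables to zero. This is feasible, since $\sum_i\min(c_{ij}t_i^2,\tau^2)\ge\min(\bar p_j,\tau^2)$. Finally, $H_j\le(1+\delta)^2/p_j(\eta)$ for every $j$. ∎

**Lemma 3.2.** Let $(y,z)$ be feasible, and let $\varphi$ be concave and non-decreasing with $\varphi(0)=0$. Then for every $j$,
$$\sum_{i,t}y_{it}\,\varphi(c_{ij}t^2)\ge\sum_tz_{jt}\,\varphi(t^2).$$

*Proof.* Interpolate $\varphi$ linearly between $0$ and the points $t^2$, and extend it by a constant beyond $1$. The interpolant is a non-negative combination of the functions $\min(\cdot,\tau^2)$ with $\tau\in T$, so it satisfies the inequality. It is at most $\varphi$ everywhere and equals $\varphi$ at each $t^2$. ∎

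### 3.2 Rounding Across Scales (Step B)

Let $Z_\nu$ be the sum of the squared points of a Poisson process with intensity $\nu$. Then $\mathbb Ee^{-\lambda Z_\nu}=e^{-\Phi_\nu(\lambda)}$. Since $1/p=\int_0^\infty e^{-\lambda p}d\lambda$, we have $W(\nu)=\mathbb E[1/Z_\nu]$.

We will use one family of measures repeatedly. Let $\kappa_\gamma$ have mass $3$ at each of $\gamma,\gamma/2,\gamma/4,\dots$. Using $1-e^{-u}\ge u/(1+u)$ and comparing the sum with an integral,
$$
\Phi_{\kappa_\gamma}(\lambda)\ge3\int_0^\infty\frac{\lambda\gamma^24^{-l}}{1+\lambda\gamma^24^{-l}}\,dl\ge2\ln(1+\lambda\gamma^2). \tag{4}
$$
Hence $W(\kappa_\gamma)\le\gamma^{-2}$, and clearly $B(\kappa_\gamma)=6\gamma$.

**Lemma 3.3.**

(i) There is a measure $\nu=\nu'+\kappa_\gamma$ with $B(\nu)^2W(\nu)\le(1+\delta)\rho$, where $\gamma$ is rational and $\nu'$ consists of finitely many atoms with rational locations and masses.

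(ii) For every $\nu$ with $B(\nu)<\infty$ and every $\gamma>0$,
$$\mathbb E\frac1{Z_\nu+\gamma^3}\ge\frac{\rho}{(1+\gamma)(B(\nu)+6\gamma)^2}.$$

*Proof.* (i) Choose $\nu_0$ and a rational $\gamma$ with $(B(\nu_0)+6\gamma)^2W(\nu_0)<(1+\delta)\rho$. Restrict $\nu_0$ to $[1/n,n]$, where it is finite, and round locations and masses down on increasingly fine rational grids. This gives finitely supported measures $\nu_n$ with $B(\nu_n)\le B(\nu_0)$ and $\Phi_{\nu_n}\to\Phi_{\nu_0}$ pointwise. By (4) and dominated convergence, $W(\nu_n+\kappa_\gamma)\to W(\nu_0+\kappa_\gamma)\le W(\nu_0)$. Take $n$ large.

(ii) Let $Y=Z_{\kappa_\gamma}$ be independent of $Z=Z_\nu$. Since $(Z+\gamma^3)/(Z+Y)\le1+\gamma^3/Y$,
$$W(\nu+\kappa_\gamma)=\mathbb E\frac1{Z+Y}\le(1+\gamma)\,\mathbb E\frac1{Z+\gamma^3}.$$
Now apply (1) to $\nu+\kappa_\gamma$. ∎

**The rounding.** Let $(y,z)$ be feasible, and let $\nu$ be a discrete measure with $B=B(\nu)$. Put $f=\delta B/g$ and $s_0=f^2/(4B)$.

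For each $i$, each $t$, and each atom $s\ge s_0$ of $\nu$, independently round $y_{it}\,\nu(\{s\})$ to an adjacent integer $X_{its}$, preserving its expectation. Output
$$\eta_i=f+\sum_{t,s}X_{its}\,ts.$$
Because the $X_{its}$ are non-negative integers,
$$p_j(\eta)\ \ge\ \tilde p_j:=f^2+\sum_{i,t,s}X_{its}\,c_{ij}t^2s^2.$$

**Lemma 3.4.** We have $\mathbb E|\eta|\le(1+\delta)^3B$. Moreover, for all $j$ and $\lambda\ge0$,
$$\mathbb Ee^{-\lambda\tilde p_j}\le\exp\Big(-\sum_tz_{jt}\Phi_\nu(\lambda t^2)\Big). \tag{5}$$
Consequently, $\mathbb E[1/\tilde p_j]\le W(\nu)H_j$.

*Proof.* First, $\mathbb E|\eta|\le\delta B+(1+\delta)^2B\le(1+\delta)^3B$.

Suppose $X$ is the rounding of $\mu=n+\theta$, with $n$ an integer and $0\le\theta<1$. For $u\ge0$,
$$\mathbb Ee^{-uX}=e^{-un}\big(1-\theta(1-e^{-u})\big)\le\exp\big(-\mu(1-e^{-u})\big).$$
By independence,
$$-\ln\mathbb Ee^{-\lambda\tilde p_j}\ge\lambda f^2+\sum_{i,t}y_{it}\sum_{s\ge s_0}\nu(\{s\})\big(1-e^{-\lambda c_{ij}t^2s^2}\big).$$
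We have $\sum_{i,t}y_{it}c_{ij}t^2\le4$ and $\sum_{s<s_0}\nu(\{s\})s^2\le s_0B$. So the missing terms, those with $s<s_0$, total at most $4\lambda s_0B=\lambda f^2$. The right side is therefore at least $\sum_{i,t}y_{it}\Phi_\nu(\lambda c_{ij}t^2)$. Lemma 3.2 with $\varphi(p)=\Phi_\nu(\lambda p)$ gives (5).

By Jensen's inequality, the right side of (5) is at most $\sum_tz_{jt}e^{-\Phi_\nu(\lambda t^2)}$. Integrating over $\lambda$ gives $W(\nu)H_j$. ∎

**Theorem 3.5.** For every fixed $\delta>0$, joint budgeting for commuting strategies has a deterministic polynomial-time $(\rho+\delta)$-approximation.

*Proof.* It suffices to obtain a factor $(1+O(\delta))\rho$. Solve (3) and round with the measure of Lemma 3.3(i). This measure depends only on $\delta$, and it has $O(\log g)$ atoms above $s_0$. We remove the randomness by the method of conditional expectations.

Every outcome satisfies $f^2\le\tilde p_j\le M$ for some $M=\operatorname{poly}(g)$. Let $\lambda_l=(1+\delta)^l\delta/M$, let $L$ be least with $\lambda_L\ge1/(\delta f^2)$, and define
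$$\psi(p)=\sum_{l=1}^L(\lambda_l-\lambda_{l-1})e^{-\lambda_lp}.$$
For $p\in[f^2,M]$,
$$\frac1p\ \ge\ \psi(p)\ \ge\ \int_{\lambda_0}^{\lambda_L}e^{-(1+\delta)\lambda p}\,d\lambda\ \ge\ \frac{1-3\delta}{(1+\delta)p}.$$
Write $W=W(\nu)$. By Lemma 3.4, the potential
$$\Psi=\frac{2|\eta|}{(1+\delta)^3B}+\frac{\sum_jw_j\psi(\tilde p_j)}{W\cdot\mathrm{LP}}$$
has expectation at most $3$.

Conditional expectations of $e^{-\lambda_l\tilde p_j}$ factor over the variables $X_{its}$. So those of $\Psi$ can be computed in polynomial time to any inverse polynomial accuracy. Fixing the variables one at a time gives an outcome with $\Psi\le3+\delta$.

The arithmetic–geometric mean inequality $u^2v\le((2u+v)/3)^3$ now yields
$$\operatorname{Err}(\eta)\le(1+O(\delta))\,B^2W\cdot\mathrm{LP}\le(1+O(\delta))\,\rho\cdot\mathrm{OPT}.\qquad∎$$

The value $\mathrm{LP}/(1+\delta)^2$ is also a lower bound on OPT for the instance at hand. It can be used to certify budgets found by any other method.

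### 3.3 Maximum Variance

The same rounding, with a different measure, controls all variances at once.

**Theorem 3.6.** For commuting strategies, a randomized polynomial-time algorithm approximates the maximum variance version within $O(\log\ell)$, with high probability.

*Proof.* Take $\delta=1/4$, and replace the objective of (3) by $\max_m\sum_jw_j^{(m)}H_j$. This is still a linear program, and the proof of Lemma 3.1 is unchanged.

Let $r=\lceil\ln\ell\rceil$ and round with $\nu=r\kappa_1$. Then $\mathbb E|\eta|\le12r$. By (4), (5) and the convexity of $u\mapsto\ln(1+\lambda/u)$,
$$\mathbb Ee^{-\lambda\tilde p_j}\le(1+\lambda/H_j)^{-2r}.$$
Therefore
$$\mathbb E\,\tilde p_j^{-r}=\frac1{\Gamma(r)}\int_0^\infty\lambda^{r-1}\,\mathbb Ee^{-\lambda\tilde p_j}\,d\lambda\le H_j^r\frac{\Gamma(r)}{\Gamma(2r)}\le\Big(\frac{H_j}r\Big)^r.$$
By Minkowski's inequality, each of the $\ell$ variances has $L^r$ norm at most $\mathrm{LP}/r$. Their maximum thus has expectation at most $\ell^{1/r}\mathrm{LP}/r\le e\,\mathrm{LP}/r$.

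With probability at least $1/3$, both $|\eta|$ and this maximum are at most three times their bounds. In that case the objective is $O(r^2)\cdot O(\mathrm{LP}/r)=O(r)\cdot\mathrm{OPT}$. Repeat and keep the best outcome. ∎

As in set cover, we buy $O(\log\ell)$ times too many measurements, which costs $O(\log^2\ell)$ in variance. Pooling the extra measurements wins back one logarithm.

## 4 Joint Budgeting for Marginals

### 4.1 Marginals and their eigenspaces

Let attribute $u\in[d]$ have $n_u\ge2$ values, and let $N_F=\prod_{u\in F}n_u$. We recall the standard eigenspaces of marginals (see [12]). With $J$ the all-ones matrix, define for $A\subseteq[d]$
$$P_A=\bigotimes_{u\in A}(I-J/n_u)\otimes\bigotimes_{u\notin A}J/n_u.$$
The marginal on $F$ has
$$S_F^TS_F=\bigotimes_{u\in F}I\otimes\bigotimes_{u\notin F}J=\frac N{N_F}\sum_{A\subseteq F}P_A.$$
If the workload consists of marginals $\alpha$, with weight $a_\alpha$ on each cell, then (2) holds with
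$$
c_{FA}=\frac N{N_F}\,\mathbf 1[A\subseteq F],\qquad
w_A=2\prod_{u\in A}(n_u-1)\sum_{\alpha\supseteq A}a_\alpha\frac N{N_\alpha}. \tag{6}
$$
Only subsets of workload marginals have $w_A>0$, and there are no more such subsets than output cells. So the algorithms run in time polynomial in $d$, $g$ and the output size. All cells of one marginal have equal variance, so in Theorem 3.6 we may take $\ell$ to be the number of requested marginals.

**Example.** Let $Q$ be all binary 1-way marginals. Split $\varepsilon$ equally among $m$ 2-way marginals that form a regular graph on the $d$ attributes. Then (6) gives $V=2dm(d+2)/\varepsilon^2$. Taking $m=\binom d2$ and $m=d/2$ gives the numbers in Section 1. ∎

Since $S$ may contain every marginal, the algorithms also select the strategy. For low-order workloads they need not list all $2^d$ marginals.

**Corollary 4.1.** Suppose each workload marginal has at most $k$ attributes. Then the guarantees of Theorems 3.5 and 3.6 can be achieved against the best budgeted collection of arbitrary marginals, in time polynomial in $d^k$ and the input length.

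*Proof.* We show that marginals with fewer than $11k$ attributes suffice. Suppose $|F|=\theta k$ with $\theta\ge11$. Remove the budget of $F$, and add $\eta_F2^{-(|F|-k)/2}$ to the budget of each $k$-subset $F'\subseteq F$.

Every relevant $A\subseteq F$ lies in some $F'$, and $N_F/N_{F'}\ge2^{|F|-k}$. Hence no relevant precision decreases. The added budget is at most $\eta_F\big(e\theta\,2^{-(\theta-1)/2}\big)^k\le\eta_F$. ∎

### 4.2 Lower bound for total variance

In both reductions, marginals are specified by their attribute sets. If a requested attribute lies in no strategy marginal, the instance is evidently a No instance, so we may assume this does not occur.

**Theorem 4.2.** For every $\delta>0$, it is NP-hard to approximate joint budgeting within $\rho-\delta$. This holds when the attributes are binary, $Q$ is all 1-way marginals with unit weights, and $S$ is a list of marginals of equal size.

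*Proof.* Fix a large integer $h$ and put $\gamma=1/h$. Take an instance of Theorem 2.3 with $\delta_0=\gamma^{19}$, and order the vertices of each edge.

Create an attribute $(e,\omega)$ for every $e\in E$ and every $\omega:\Sigma'\to[h]$. For each $v\in U$ and $b\in\Sigma$, the strategy contains the marginal on
$$F_{vb}=\{(e,\omega):\ v\in e,\ \ \omega(\pi_{e,v}(b))\text{ is the position of }v\text{ in }e\}. \tag{7}$$
By regularity these sets have equal size. By (6), up to a factor independent of $\eta$, the objective is
$$
\Big(\frac{|\eta|}{|U|}\Big)^2\Big(\frac1{\sum_{v,b}\eta_{vb}^2}+\mathbb E_{e,\omega}\frac1{p_{e,\omega}}\Big),\qquad
p_{e,\omega}=\sum_{(v,b):\,(e,\omega)\in F_{vb}}\eta_{vb}^2, \tag{8}
$$
where $e$ and $\omega$ are uniform.

*Yes case.* Give budget $1$ to each pair $(v,\sigma(v))$. Every attribute is covered exactly once, so (8) equals $1+1/|U|\le1+\gamma$.

*No case.* Take any $\eta$, scaled so that $|\eta|=|U|$. Let $L_e=\frac1h\sum_{v\in e}\sum_b\eta_{vb}$. By regularity, $\mathbb E_eL_e=1$.

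Call $(v,b)$ *heavy* if $\eta_{vb}\ge\gamma^7$, and *light* otherwise. An edge has a *collision* if two of its vertices have heavy labels with the same projection. An edge is *good* if $L_e\le h$ and it has no collision.

At most a $\gamma$ fraction of edges have $L_e>h$. Every other edge carries at most $h^9$ heavy pairs. Label each vertex by a random one of its heavy labels, if it has any. An edge with $L_e\le h$ and a collision then receives two equal projections with probability at least $\gamma^{18}$. Such edges therefore form at most a $\gamma$ fraction. So the fraction $\phi$ of good edges is at least $1-2\gamma$.

Fix a good edge $e$, and write $p_{e,\omega}=Z+Y$ for the contributions of the heavy and light pairs. Each pair at $e$ contributes with probability $1/h$, so $\mathbb E_\omega Y\le\gamma^7L_e$. Also,
$$\frac1{Z+Y}\ge\frac1{Z+\gamma^3}-\frac Y{\gamma^6}. \tag{9}$$

For $r\in\Sigma'$, let $s_r^2$ be the sum of $\eta_{vb}^2$ over the heavy pairs at $e$ that project to $r$. These pairs all belong to one vertex. Hence $Z=\sum_rs_r^2X_r$, where the $X_r$ are independent Bernoulli variables of mean $1/h$.

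Let $\nu_e$ place mass $1/(h-1)$ at each nonzero $s_r$, counted with multiplicity. Then $B(\nu_e)\le L_e/(1-\gamma)$. Since $1-u/h\ge e^{-u/(h-1)}$ for $u\in[0,1]$,
$$\mathbb Ee^{-\lambda Z}=\prod_r\Big(1-\frac{1-e^{-\lambda s_r^2}}h\Big)\ge e^{-\Phi_{\nu_e}(\lambda)}.$$
Multiplying by $e^{-\lambda\gamma^3}$ and integrating gives $\mathbb E[1/(Z+\gamma^3)]\ge\mathbb E[1/(Z_{\nu_e}+\gamma^3)]$. By (9) and Lemma 3.3(ii),
$$\mathbb E_\omega\frac1{p_{e,\omega}}\ge\frac\rho{1+\gamma}\Big(\frac{L_e}{1-\gamma}+6\gamma\Big)^{-2}-\gamma L_e.$$

The right side is convex and decreasing in $L_e$, and the mean of $L_e$ over good edges is at most $1/\phi$. By Jensen's inequality, (8) is at least
$$\frac{\phi\,\rho}{1+\gamma}\Big(\frac1{\phi(1-\gamma)}+6\gamma\Big)^{-2}-\gamma\ \ge\ \rho-O(\gamma).$$
For large enough $h$, the ratio between the two cases exceeds $\rho-\delta$. ∎

### 4.3 Lower bound for maximum variance

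**Theorem 4.3.** For some constant $c>0$, it is NP-hard to approximate the maximum variance version within $c\log\ell$. This holds when $Q$ consists of $\ell$ binary 1-way marginals and $S$ is a list of marginals.

*Proof.* Take a large instance of Theorem 2.4, with total edge weight $M$, and let $t=\lceil\log_2n\rceil$. Let $\Omega\subseteq\{1,2\}^\Sigma$ realize every pattern on every set of at most $t$ coordinates. Such a set can be constructed in time $2^{O(t)}\operatorname{poly}(|\Sigma|)=\operatorname{poly}(n)$ [13].

The requested attributes are the pairs $(e,\omega)$ with $\omega\in\Omega$, so $\ell\le\operatorname{poly}(n)$. Define $F_{vb}$ by (7), where an undefined projection contributes nothing.

Let $D_v$ be the power of two in $[\deg v,\,2\deg v)$, using weighted degrees. Pad $F_{vb}$ with unrequested binary attributes to size $K+2\log_2D_v$, where $K$ is the largest unpadded size. Put $\zeta_{vb}=\eta_{vb}/D_v$, and let $p_{e,\omega}$ be the sum of $\zeta_{vb}^2$ over the marginals containing $(e,\omega)$. By (6), up to a common factor, the variance for this attribute is
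$$\frac1{\sum_{v,b}\zeta_{vb}^2}+\frac1{p_{e,\omega}}\ \in\ \Big[\frac1{p_{e,\omega}},\ \frac2{p_{e,\omega}}\Big].$$

*Yes case.* Set $\zeta_{v,\sigma(v)}=1$ and all other entries to zero. Then $|\eta|\le4M$ and every $p_{e,\omega}=1$. The objective is at most $32M^2$.

*No case.* Scale so that $|\eta|=M$. The weighted mean of $L_e=\sum_{v\in e}\sum_b\zeta_{vb}$ is then at most $1$. So edges with $L_e\le2$ carry at least half the weight. Call $(v,b)$ heavy if $\zeta_{vb}\ge2/t$. Each of these edges has at most $t$ heavy pairs.

If all of these edges had collisions, random heavy labels would satisfy at least a $1/(2t^2)$ fraction of the weight in expectation. This exceeds $(\log n)^{-3}$, so some edge $e$ has $L_e\le2$ and no collision.

Choose $\omega\in\Omega$ that equals $2$ on the projections of the first endpoint's heavy labels, and $1$ on those of the second endpoint. No heavy marginal contains $(e,\omega)$. Hence $p_{e,\omega}\le(2/t)L_e\le4/t$, and the objective is at least $M^2t/4$.

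The ratio between the two cases is at least $t/128=\Omega(\log\ell)$. ∎

## 5 Concluding Remarks

Budgets and recovery are each easy to optimize alone. For a given list of marginals, optimizing them together has approximation threshold exactly $\rho$ for total variance, and $\Theta(\log\ell)$ for maximum variance. In root mean squared error, the first guarantee is a factor below $3.36$. These are worst-case results, and we have not evaluated the algorithms on data.

Three questions remain open. Our algorithms apply when every marginal is available, but our lower bounds use a restricted list, so the unrestricted problem may admit better ratios. Our benchmark does not allow different budgets for different cells of one marginal. Finally, we have no closed form for $\rho$.

## A Bounds on the Threshold

**Proposition A.1.** $10.72<\rho<11.24$.

*Proof of the lower bound.* The equation $e^\xi=1+\xi+2\xi^2$ has a root $\xi\in(3.213,3.214)$, by a sign change. Define
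$$
\Phi_0(\lambda)=\begin{cases}\xi\lambda,&\lambda\le1,\\ \xi+\frac32\ln\lambda,&\lambda\ge1,\end{cases}
\qquad
\Delta(\lambda)=e^{-\xi}\lambda^{-3/2}-e^{-\Phi_0(\lambda)}.
$$
Then $\Delta=0$ on $[1,\infty)$. On $(0,1)$ it has the sign of $\xi(\lambda-1)-\frac32\ln\lambda$. This function is convex, tends to $+\infty$ at $0$, and vanishes at $1$ with positive slope. So $\Delta$ changes sign once, from positive to negative, at some $\lambda_*\in(0,1)$. The equation for $\xi$ gives
$$\int_0^1\lambda\Delta(\lambda)\,d\lambda=2e^{-\xi}-\frac{1-(1+\xi)e^{-\xi}}{\xi^2}=0.$$
In particular, $\int\Delta\Phi_0=0$.

Take any $\nu$ as in (1), and let $\Phi=\Phi_\nu$. By concavity, $\Phi(\lambda)/\lambda$ is non-increasing. Hence
$$\int\Delta\Phi=\int_0^1\lambda\Delta(\lambda)\Big(\frac{\Phi(\lambda)}\lambda-\frac{\Phi(\lambda_*)}{\lambda_*}\Big)d\lambda\ge0.$$
Combining this with $e^{-\Phi}\ge e^{-\Phi_0}(1+\Phi_0-\Phi)$, we get
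$$W(\nu)\ge\int_0^\infty e^{-\Phi_0}\,d\lambda+e^{-\xi}\int_0^\infty(\Phi_0-\Phi)\lambda^{-3/2}\,d\lambda.$$
Direct integration over $(0,\infty)$ gives
$$\int e^{-\Phi_0}=e^{-\xi}(2\xi+3),\qquad\int\Phi_0\lambda^{-3/2}=4\xi+6,\qquad\int\Phi\,\lambda^{-3/2}=2\sqrt\pi\,B(\nu).$$
Thus $W(\nu)\ge e^{-\xi}\big(3(2\xi+3)-2\sqrt\pi B(\nu)\big)$.

Dilating $\nu$ leaves $B^2W$ unchanged, so we may assume $\sqrt\pi B(\nu)=2\xi+3$. This yields
$$\rho\ge\frac{(2\xi+3)^3e^{-\xi}}\pi\ge\frac{9.428^3\,e^{-3.214}}\pi>10.72,$$
where we used that $(2\xi+3)^3e^{-\xi}$ decreases for $\xi>3/2$. ∎

*Proof of the upper bound.* Let $\nu$ have an atom of mass $5.5$ at $1$, together with the density $4e^{-8s^2}/s$. Then
$$B(\nu)=5.5+\sqrt{\pi/2},\qquad\Phi_\nu(\lambda)=5.5(1-e^{-\lambda})+2\ln(1+\lambda/8).$$
By uniqueness of Laplace transforms (see [8, 9]), $Z_\nu$ is distributed as a Poisson variable of mean $5.5$ plus an independent gamma variable $G$ of shape $2$ and rate $8$. Here $\mathbb EG=1/4$, $\operatorname{Var}G=1/32$ and $\mathbb E[1/G]=8$. For $j\ge1$,
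$$\mathbb E\frac1{j+G}=\frac1{j+\frac14}+\mathbb E\frac{(G-\frac14)^2}{(j+\frac14)^2(j+G)}\le\frac4{4j+1}+\frac1{2j(4j+1)^2}=:b_j.$$
Hence
$$W(\nu)\le e^{-5.5}\Big(8+\sum_{j\ge1}\frac{5.5^j}{j!}\,b_j\Big).$$
The first twelve terms of the sum are at most
$$4.510,\ 6.769,\ 8.560,\ 8.988,\ 7.999,\ 6.157,\ 4.170,\ 2.519,\ 1.373,\ 0.682,\ 0.311,\ 0.131.$$
The thirteenth is below $0.0511$, and from there on successive ratios are below $5.5/14$. The sum is therefore below $52.254$. Since $B(\nu)^2<45.608$ and $e^{5.5}>244.69$,
$$\rho<\frac{45.608\cdot60.254}{244.69}<11.24.\qquad∎$$
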